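# Smooth Dissipative Feedback for Quantum Stabilization: Existence and Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitored finite-dimensional quantum system is to be driven to a subspace by finitely many Lindblad generators, each leaving that subspace invariant. Existing switching laws for this task rely on a linear control Lyapunov function. We ask what can be achieved with a smooth homogeneous one or, equivalently, by mixing the generators through a smooth memoryless feedback. For the average dynamics nothing is gained. With a diffusive measurement of any positive efficiency, such a function exists if and only if the generators share no invariant subspace orthogonal to the target, and some convex combination has no noise-free equilibrium outside the target. For a Hermitian probe, an explicit function of the expectation of the measured observable is then exponentially stabilizing. For a Hermitian probe with efficiency $0<\eta<1$, we also determine the best mean rate that smooth homogeneous Lyapunov functions certify. It is the smaller of the optimal rate over all adapted strategies and a spectral quantity attached to the eigenspaces of the probe. This formula can fail at $\eta=1$: in one example, a perfect detector gives a strictly lower certified rate than an imperfect one.

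## 1 Introduction

Engineered dissipation and continuous measurement are two basic resources for preparing quantum states; see [16] for a recent review. Switching among a finite set of Lindblad generators combines them. Scaramuzza and Ticozzi [17] select the generator from the average state, and Grigoletto and Ticozzi [12] select it from the filtered state. Liang, Grigoletto and Ticozzi [14] prove global exponential stability (GES) for both kinds of law when every generator leaves the target invariant. These results start from a stabilizing convex combination of the generators, or from a linear control Lyapunov function $\operatorname{Tr}(K\rho)$, which is assumption **A1.2** of [14]. Later work relaxes invariance by means of hysteresis [15], or certifies imperfect open-loop sequences [21].

A linear function has no Itô correction. It therefore certifies the same rate whether or not the measurement record is used, and the authors of [14] suggest that this is why their bounds are not tight. We ask the following question.

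*What changes if the linear function in A1.2 is replaced by an arbitrary smooth function with the same homogeneity?*

By an argument of Artstein [1], extended to diffusions in [8], this amounts to asking when switching can be replaced by a smooth memoryless mixing of the generators, and at what cost in speed.

The closest result we know is deterministic and negative. Blanchini, Colaneri and Valcher [5] show that a positive switched linear system has a smooth homogeneous copositive control Lyapunov function only if it has a Hurwitz convex combination. For quantum filters, continuous stabilizing laws have been constructed for non-demolition measurements with Hamiltonian control [20, 13], or with added actuator noise [7]. Those works give sufficient conditions, for controls that do not preserve the target. We know of no necessary and sufficient condition, and no determination of the optimal rate, in the dissipative setting.

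Under the invariance assumption of [14], we obtain two results.

(i) For any probe and any efficiency $\eta>0$, a smooth Lyapunov function exists exactly when the system is stabilizable by switching and some convex combination has no equilibrium outside the target at which the noise vanishes (Theorem 3.2). This condition lies strictly between A1.2 and stabilizability by switching. For a Hermitian probe it yields an explicit smooth law that depends only on $\operatorname{Tr}(C\rho)$ (Theorem 3.5). The same scalar drives the hysteresis law of [9], which asymptotically stabilizes extremal eigenspaces by Hamiltonian control.

(ii) For a Hermitian probe with arbitrary degeneracies and $0<\eta<1$, the best smooth rate is
$$c_{\rm sm}=\min\{c_{\rm opt},c_{\rm nf}\}$$
(Theorem 4.1). Here $c_{\rm opt}$ is the optimal mean rate over all adapted strategies, and $c_{\rm nf}$ is computed from the noise-free eigenstates of the convex combinations. The hypothesis $\eta<1$ cannot be dropped (Section 5.3).

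**Table 1: Smooth homogeneous Lyapunov functions under invariance**

| Information | One exists if and only if | Best certified rate |
|---|---|---|
| Average state ($\eta=0$) | A1.2 holds | that of linear functions |
| Filtered state, $0<\eta<1$ | B1 and B2 hold | $\min\{c_{\rm opt},c_{\rm nf}\}$, if $C=C^*$ |
| Filtered state, $\eta=1$ | B1 and B2 hold | at most $\min\{c_{\rm opt},c_{\rm nf}\}$ if $C=C^*$, and sometimes less |

Section 2 describes the model, the rates and the conditions B1 and B2. Section 3 settles existence, Section 4 computes the rate, and Section 5 gives three examples. Two technical lemmas are deferred to the appendix.

*Notations:* $\mathcal S(\mathcal K)$ is the set of density matrices supported on a subspace $\mathcal K$. We write $\mathcal D_A(\rho)=A\rho A^*-\frac12\{A^*A,\rho\}$. The simplex of probability vectors in $\mathbb R^m$ is $\Gamma$, with vertices $e_k$. "Homogeneous" means positively homogeneous of degree one. The *decay rate* of a linear map is the minimum of $-\operatorname{Re}\lambda$ over its spectrum. A vector field $\xi$ acts on functions by $\xi v=Dv[\xi]$.

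## 2 System description and problem setting

### 2.1 Quantum stochastic master equations

Let $\mathcal H=\mathcal H_S\oplus\mathcal H_R$ be finite-dimensional, with target $\mathcal H_S$ and $n=\dim\mathcal H_R\ge1$. The blocks of an operator $A$ from $\mathcal H_R$ to $\mathcal H_R$ and from $\mathcal H_R$ to $\mathcal H_S$ are $A_R$ and $A_P$. As in [14], the available generators are
$$\mathcal L_k(\rho)=-i[H_0+H_k,\rho]+\mathcal D_{L_k}(\rho)+\mathcal D_C(\rho),\qquad k=1,\dots,m.$$
With $\mathcal L_\gamma=\sum_k\gamma_k\mathcal L_k$, the filtered state obeys
$$d\rho=\mathcal L_{u_t}(\rho)\,dt+\sqrt\eta\,\big(C\rho+\rho C^*-\operatorname{Tr}((C+C^*)\rho)\rho\big)\,dW.\tag{1}$$
A *control* is a $\Gamma$-valued process $u$, progressively measurable with respect to the record $Y$. Switching laws take their values at the vertices. The case $\eta=0$ describes the average dynamics. The following assumption of [14] is in force throughout.

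**A1.1:** Every $\mathcal L_k$ leaves $\mathcal H_S$ invariant.

We use the standard linear representation of (1) [2]. Under a reference probability, with expectation $\mathbb E$, the record $Y$ is a Wiener process. The equation
$$d\varrho=\mathcal L_{u_t}(\varrho)\,dt+\sqrt\eta\,(C\varrho+\varrho C^*)\,dY$$
preserves positivity, $\operatorname{Tr}\varrho_t$ is the density of the physical probability $\mathbb P$, and $\rho=\varrho/\operatorname{Tr}\varrho$.

By A1.1 and the block structure of invariant generators [3, 14], the block $X=\varrho_R$ satisfies
$$dX=\mathcal R_{u_t}(X)\,dt+\sqrt\eta\,\mathcal C(X)\,dY,\qquad \mathcal C(X)=C_RX+XC_R^*,\tag{2}$$
where
$$\mathcal R_\gamma(X)=G_\gamma X+XG_\gamma^*+C_RXC_R^*+\sum_k\gamma_kL_{k,R}XL_{k,R}^*.\tag{3}$$
Here $G_\gamma$ is the $R$-block of $-iH_0-\frac12C^*C-\sum_k\gamma_k(iH_k+\frac12L_k^*L_k)$. Population flows into the target at the rate
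$$a_\gamma(X):=-\operatorname{Tr}\mathcal R_\gamma(X)=\operatorname{Tr}(C_PXC_P^*)+\sum_k\gamma_k\operatorname{Tr}(L_{k,P}XL_{k,P}^*),\tag{4}$$
which is nonnegative for $X\ge0$. A subscript $k$ will stand for $\gamma=e_k$. For every continuous homogeneous $V$ we have $\mathbb E_{\mathbb P}V(\rho_R(t))=\mathbb E\,V(X_t)$.

If $X_0\neq0$, then $\operatorname{Tr}X_t$ solves a scalar linear equation with bounded coefficients and never vanishes. We write
$$x_t=X_t/\operatorname{Tr}X_t\in\mathcal S_R:=\mathcal S(\mathcal H_R).$$
A function on $\mathcal S_R$ is *smooth*, or $C^2$, if it has such an extension to the affine space $\mathbb A$ of Hermitian matrices of trace one on $\mathcal H_R$. Open sets and interiors are relative to $\mathcal S_R$.

### 2.2 Lyapunov functions and convergence rates

We call $\mathcal H_S$ *GES* if there are $M,\lambda>0$ such that, for all initial states,
$$\mathbb E_{\mathbb P}\sqrt{\operatorname{Tr}\rho_R(t)}\le Me^{-\lambda t}\sqrt{\operatorname{Tr}\rho_R(0)}.$$
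The distance to the target is at most a constant times $\sqrt{\operatorname{Tr}\rho_R}$ [14, Lemma 2.6], and the latter is a $\mathbb P$-supermartingale. Thus GES gives exponential decay of the distance in mean and, by the maximal inequality and the Borel–Cantelli lemma, almost surely.

Consider homogeneous functions $V(X)=\operatorname{Tr}(X)\,v(X/\operatorname{Tr}X)$. By Itô's formula, the drift of $V$ along (2) is $\operatorname{Tr}(X)\,\mathscr A_{u_t}v(x)$, where
$$\mathscr A_\gamma v=Dv[b_\gamma]+\frac\eta2D^2v[\xi,\xi]-a_\gamma v,\tag{5}$$
$$b_\gamma(x)=\mathcal R_\gamma(x)+a_\gamma(x)x,\qquad \xi(x)=\mathcal C(x)-\operatorname{Tr}(\mathcal C(x))\,x.$$

**Definition 2.1.** A strictly positive $v\in C^2(\mathcal S_R)$ *certifies the rate* $c\ge 0$ if $\min_k\mathscr A_kv\le-cv$ on $\mathcal S_R$.

- $c_{\rm sm}$ is the supremum of the certified rates.
- $c_{\rm lin}$ is the same supremum over the functions $v(x)=\operatorname{Tr}(K_Rx)$ with $K_R>0$. Assumption A1.2 of [14] reads $c_{\rm lin}>0$.
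- $c_{\rm opt}=\limsup_{t\to\infty}-\frac1t\log\inf_u\mathbb E_{\mathbb P}\operatorname{Tr}\rho_R(t)$, where $\rho(0)$ is maximally mixed and $u$ ranges over all controls.

For a smooth $f:\mathcal S_R\to\Gamma$, close the loop in (2) by $u_t=f(x_t)$ and set
$$P^f_tv(x)=\mathbb E[\operatorname{Tr}(X_t)\,v(x_t)],\qquad X_0=x.$$
By Girsanov's theorem, $P^f_t$ is the semigroup of the diffusion $dx=b_{f(x)}(x)dt+\sqrt\eta\,\xi(x)dW$, killed at rate $a_{f(x)}(x)$. We denote its generator by $\mathscr A_f$. The coefficients extend to smooth compactly supported functions on $\mathbb A$. Hence, for smooth $v$, the function $P_t^fv$ is smooth in $(t,x)$ and $\partial_tP_t^fv=\mathscr A_fP_t^fv=P_t^f\mathscr A_fv$ [10].

**Lemma 2.2.** *Let $c>0$. Then $c<c_{\rm sm}$ if and only if $P_T^f1<e^{-cT}$ on $\mathcal S_R$ for some smooth $f$ and some $T>0$. Such an $f$ makes $\mathcal H_S$ GES. In particular, $c_{\rm lin}\le c_{\rm sm}\le c_{\rm opt}$.*

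*Proof.* Let $v$ certify a rate larger than $c'>c$. The open sets $\{\mathscr A_kv<-c'v\}$ cover $\mathcal S_R$. A subordinate smooth partition of unity is a map $f$ with $\mathscr A_fv\le-c'v$. Then $P_t^fv\le e^{-c't}v$, and any large $T$ will do.

Conversely, $v=\int_0^Te^{ct}P_t^f1\,dt$ is smooth and positive, and $(\mathscr A_f+c)v=e^{cT}P_T^f1-1<0$. By compactness it certifies a rate larger than $c$. Finally, the semigroup property gives $P^f_t1\le Me^{-ct}$, and GES follows from Jensen's inequality. $\square$

Thus $c_{\rm sm}$ is also the best mean rate of smooth feedbacks of the normalized $R$-block.

A function $v$ certifying $c$ can equally be used for switching. The fixed dwell-time law $\sigma_3$ of [14], with the choice $\arg\min_k\mathscr A_kv$, has any prescribed mean rate $c'<c$ once the dwell time is small. This holds because $P_t^{e_k}(\mathscr A_k+c')v\to(\mathscr A_k+c')v$ uniformly as $t\to0$.

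**Smooth stabilization problem:** Decide when $c_{\rm sm}>0$, and compute $c_{\rm sm}$.

### 2.3 Noise-free states and semigroup dynamics

The *noise-free set* $Z=\{x\in\mathcal S_R:\xi(x)=0\}$ is the union of finitely many disjoint compact convex sets
$$Z_\mu=\{x\in\mathcal S_R:\mathcal C(x)=\mu x\},\qquad\mu\in\mathbb R.$$
If $C=C^*$, the nonempty ones are the sets $\mathcal S(E)$, with $E$ an eigenspace of $C_R$. Our two conditions are as follows.

**B1:** No nonzero subspace of $\mathcal H_R$ is invariant for all the $\mathcal L_k$.

**B2:** There is $\gamma^0\in\Gamma$ such that $\mathcal R_{\gamma^0}(x)\ne0$ for all $x\in Z$.

**Lemma 2.3.** *(a) Under B1, a real subspace $\mathcal V$ of Hermitian matrices that is invariant under all $\mathcal R_k$, and on which all $a_k$ vanish, contains no state. (b) B1 holds if and only if $c_{\rm opt}>0$.*

*Proof.* (a) Otherwise, take $x\in\mathcal V\cap\mathcal S_R$ of maximal rank. Its support $\mathcal K$ contains the support of every state in $\mathcal V$, in particular that of $e^{t\mathcal R_k}x$, which has trace one. Hence $e^{t\mathcal L_k}(0\oplus x)=0\oplus e^{t\mathcal R_k}x$ is supported on $\mathcal K$. Every state on $\mathcal K$ is dominated by a multiple of $x$, so $\mathcal K$ is invariant. This contradicts B1.

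(b) No control can leave a common invariant subspace, so $c_{\rm opt}=0$ if B1 fails. Now assume B1. The states whose trace is preserved by every finite product of maps $e^{t\mathcal R_k}$ span a subspace as in (a), so there are none. By compactness there are $\theta<1$ and finitely many products such that each state has its trace reduced below $\theta$ by one of them. Iterating this on the average state gives a switching law with exponential decay. $\square$

**Lemma 2.4.** *For each $\mu$, the set of $\gamma$ for which $\mathcal R_\gamma$ vanishes somewhere on $Z_\mu$ is either $\Gamma$ or a null set. Consequently, if B2 holds, it holds for almost every $\gamma^0$. If it fails, a single $Z_\mu$ contains a zero of every $\mathcal R_\gamma$.*

*Proof.* It suffices to show that $\mathcal R_\gamma$ vanishes somewhere on $Z_\mu$ whenever $\ker\mathcal R_\gamma\cap\ker(\mathcal C-\mu)$ contains a Hermitian $X\ne0$. Indeed, the converse is obvious, and the latter condition is the vanishing of minors that are polynomial in $\gamma$.

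Split $X=X_+-X_-$ into positive and negative parts. We may assume $X_+\ne0$. Let $\Pi$ be its support projection. The map $\Phi=e^{t\mathcal R_\gamma}$ is positive, does not increase the trace and fixes $X$. Therefore
$$\operatorname{Tr}X_+=\operatorname{Tr}(\Pi\,\Phi X_+)-\operatorname{Tr}(\Pi\,\Phi X_-)\le\operatorname{Tr}\Phi X_+\le\operatorname{Tr}X_+.$$
Equality forces $\Phi X_+=\Pi(\Phi X)\Pi=X_+$, and so $\mathcal R_\gamma(X_\pm)=0$. Compressing (3) to $\ker X_\pm$ shows that $C_R$ preserves the support of $X_\pm$. Compressing $\mathcal C(X)=\mu X$ by $\Pi$ then gives $\mathcal C(X_+)=\mu X_+$. $\square$

The next lemma is a topological obstruction in the spirit of Brockett's condition [6] and of [5].

**Lemma 2.5.** *Let $\Sigma\subset\mathcal S_R$ be compact and convex, with $\eta\,\xi=0$ on $\Sigma$. Let $\lambda:\Gamma\to[0,\infty)$ be continuous. Suppose that each $\mathcal R_\gamma$ has an eigenvector in $\Sigma$ with eigenvalue $-\lambda(\gamma)$. Then for every continuous $f:\mathcal S_R\to\Gamma$ there is $x\in\Sigma$ with*
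$$\mathcal R_{f(x)}(x)=-\lambda(f(x))\,x.$$
*Moreover, $c_{\rm sm}\le\max_\Gamma\lambda$.*

*Proof.* The correspondence $x\mapsto\{y\in\Sigma:\mathcal R_{f(x)}(y)=-\lambda(f(x))y\}$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $x$. For smooth $f$ we then have $x_t\equiv x$ and $P_t^f1(x)=e^{-\lambda(f(x))t}$, so Lemma 2.2 gives the bound. $\square$

We will combine this with the Perron–Frobenius theorem in the following form [18]. If $e^{tA}$, $t\geq0$, preserves the positive matrices on a nonzero space, and $A$ has decay rate $\lambda$, then $A(x)=-\lambda x$ for some state $x$.

## 3 Exponential stabilization by smooth feedback

### 3.1 Feedback based on the average state

Let $\alpha(\gamma)$ be the decay rate of $\mathcal R_\gamma$. The following quantum counterpart of the result of [5] is our baseline.

**Proposition 3.1.** *For every $\eta$, $c_{\rm lin}=\max_\Gamma\alpha$. If $\eta=0$, then $c_{\rm sm}=c_{\rm lin}$.*

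*Proof.* If $0\le c<\alpha(\gamma)$, then $K_R=\int_0^\infty e^{ct}e^{t\mathcal R_\gamma^*}(\mathbf I)\,dt$ certifies $c$. Hence $c_{\rm lin}\ge\max\alpha$. For $\eta=0$, Lemma 2.5 with $\Sigma=\mathcal S_R$ and $\lambda=\alpha$ gives $c_{\rm sm}\le\max\alpha$. Since $c_{\rm lin}$ does not depend on $\eta$, both claims follow. $\square$

In particular, A1.2 is equivalent to the existence of a stabilizing convex combination.

### 3.2 Measurement-dependent feedback

**Theorem 3.2.** *Assume A1.1, let $0<\eta\le1$, and let $C$ be arbitrary. The following are equivalent.*

1. *B1 and B2 hold.*
2. *$c_{\rm sm}>0$.*
3. *Some feedback $u_t=F(\rho(t))$, with $F$ locally Lipschitz on $\mathcal S(\mathcal H)\setminus\mathcal S(\mathcal H_S)$, gives $\operatorname{Tr}\rho_R(t)\to0$ almost surely from every initial state.*

*In that case $F$ can be chosen smooth outside the target and such that $\mathcal H_S$ is GES.*

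The idea is to let the measurement noise carry the state through regions on which the feedback takes different constant values. The *noise orbit* of $x$ is the curve of normalized matrices $e^{s\mathcal C}x=e^{sC_R}xe^{sC_R^*}$, $s\in\mathbb R$. It is the orbit of $\xi$ through $x$.

**Lemma 3.3.** *Let $\eta>0$, assume B1, and let $\gamma^0$ be as in B2. There is $\delta>0$ with the following property. Let $f$ be smooth and let $\gamma^1,\dots,\gamma^m\in\Gamma$ be linearly independent. Let $O$ be the set of states whose noise orbit meets the interior of $\{f=\gamma^j\}$ for each $j=1,\dots,m$. If*
$$\operatorname{dist}(x,Z)\le\delta\quad\text{and}\quad|f(x)-\gamma^0|\le\delta\qquad\text{for all }x\notin O,$$
*then $P_T^f1<1$ on $\mathcal S_R$ for some $T$.*

*Proof.* The continuous functions $P_t^f1$ are nonincreasing in $t$. By compactness, it suffices to show that the closed set
$$\Omega=\{x:P_t^f1(x)=1\text{ for all }t\}$$
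is empty. On $\Omega$ we have $a_{f(x)}(x)=0$. By the Markov property, a path starting in $\Omega$ remains there almost surely.

*Step 1: deterministic flows preserving $\Omega$.* The Stratonovich drift of (2) is $\mathcal M_\gamma=\mathcal R_\gamma-\frac\eta2\mathcal C^2$. The support theorem [19] states that, for a Stratonovich equation with smooth compactly supported coefficients, replacing the noise by a smooth input gives a path in the support of the law of the solution. We apply it to $x_t$; see [13] for an earlier use in quantum feedback. It shows that, for every $w\in\mathbb R$, the normalized solutions of
$$\dot X=(\mathcal M_{f(x)}+w\,\mathcal C)(X)\tag{6}$$
that start in $\Omega$ remain there. Running (6) for time $|s/w|$ and letting $w\to\pm\infty$, we see that $\Omega$ is a union of noise orbits.

*Step 2: $\Omega\cap O=\emptyset$.* The set $O$ is open and is also a union of noise orbits. Let $\mathcal V$ be the real span of $\Omega\cap O$, so that $\mathcal C\mathcal V\subset\mathcal V$.

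Fix $x\in\Omega\cap O$ and $j$. For $s$ in an open interval, the normalization of $e^{s\mathcal C}x$ lies in the interior of $\{f=\gamma^j\}$. From that point, the normalized solution of (6) with $w=0$ stays for a short time in $\Omega\cap O\cap\{f=\gamma^j\}$. Hence
$$\mathcal M_{\gamma^j}(e^{s\mathcal C}x)\in\mathcal V,\qquad a_{\gamma^j}(e^{s\mathcal C}x)=0.$$
Both relations are analytic in $s$, so they also hold at $s=0$. Thus $\mathcal V$ is invariant under $\mathcal R_{\gamma^j}=\mathcal M_{\gamma^j}+\frac\eta2\mathcal C^2$ and is annihilated by $a_{\gamma^j}$. The $\gamma^j$ span $\mathbb R^m$, so Lemma 2.3(a) gives $\Omega\cap O=\emptyset$.

*Step 3: $\Omega=\emptyset$.* Take $\delta$ so small that the closed $\delta$-neighborhoods of the $Z_\mu$ are disjoint. By Step 2, the paths from a point $x\in\Omega$ stay in one of these convex neighborhoods, with $|f(x_t)-\gamma^0|\le\delta$. Since $\mathbb E\operatorname{Tr}X_t=1$, the average $\bar X_T=\frac1T\int_0^T\mathbb EX_t\,dt$ lies in the same neighborhood. By (2),
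$$\frac{\mathbb EX_T-x}{T}=\mathcal R_{\gamma^0}(\bar X_T)+O(\delta),$$
with a constant depending only on the generators. Letting $T\to\infty$ gives $\min_{z\in Z}\|\mathcal R_{\gamma^0}(z)\|=O(\delta)$. For small $\delta$ this contradicts B2. $\square$

*Proof of Theorem 3.2.* $(1)\Rightarrow(2)$. Take $\delta$ from Lemma 3.3, and choose linearly independent $\gamma^1,\dots,\gamma^m\in\Gamma$ within distance $\delta$ of $\gamma^0$. By Lemma A.1 there is a polynomial $g$ that is nonconstant on every arc of every noise orbit outside $Z$. The oscillation of $g$ on the arc $|s|\le1$ through $x$ is continuous in $x$. It therefore exceeds some $\omega>0$ on the compact set $\{\operatorname{dist}(x,Z)\ge\delta\}$.

Let $\phi$ be a smooth $\omega$-periodic curve in the convex hull of the $\gamma^j$ that equals each $\gamma^j$ on some open interval. Then $f=\phi\circ g$ satisfies the hypotheses of Lemma 3.3, and Lemma 2.2 gives $c_{\rm sm}>0$.

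$(2)\Rightarrow(3)$ and the last assertion follow from Lemma 2.2, with $F(\rho)=f(\rho_R/\operatorname{Tr}\rho_R)$.

$(3)\Rightarrow(1)$. B1 is necessary because no control leaves a common invariant subspace. Suppose that B2 fails, and put $f(x)=F(0\oplus x)$. Lemmas 2.4 and 2.5, with $\lambda=0$, give $x\in Z$ such that $\mathcal R_\gamma(x)=0$ for $\gamma=f(x)$. The state $e^{t\mathcal L_\gamma}(0\oplus x)$ has $R$-block $x$, of trace one, so it equals $0\oplus x$. By (4), $C_Px=0$, so the noise in (1) also vanishes at $0\oplus x$. This is a closed-loop equilibrium outside the target, which contradicts (3) of the theorem. $\square$

When the probe is an observable, the feedback can be made explicit, and smooth at the target as well.

**Definition 3.4 (Scalar feedback law).** Let $C=C^*$ and $\gamma^0\in\Gamma$. Choose a smooth $\phi:\mathbb R\to\Gamma$ such that

- $\phi=\gamma^0$ at every eigenvalue of $C_R$;
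- each gap between consecutive eigenvalues of $C_R$ contains, for each $k$, an open interval on which $\phi=e_k$.

Set $u_t=\phi\big(\operatorname{Tr}(C\rho(t))\big)$.

**Theorem 3.5.** *Assume A1.1, B1 and B2, and let $C=C^*$ and $0<\eta\le1$. For every $\gamma^0$ as in B2, hence for almost every $\gamma^0\in\Gamma$, the law of Definition 3.4 makes $\mathcal H_S$ GES.*

*Proof.* Put $f(x)=\phi(\operatorname{Tr}(C_Rx))$. A state $x\notin Z$ gives weight to at least two eigenvalues of $C_R$. Along its noise orbit, $\operatorname{Tr}(C_R\,\cdot)$ tends to the smallest of these as $s\to-\infty$ and to the largest as $s\to+\infty$. It therefore sweeps a whole gap. On $Z$ we have $f=\gamma^0$. Lemma 3.3, with $\gamma^j=e_j$, gives $P^f_{T_0}1<1$ for some $T_0$.

The actual law uses $\operatorname{Tr}(C\rho)$ rather than $\operatorname{Tr}(C_Rx)$. We treat the difference with a square-root functional, as in [13, 7]. Let $\varrho_t$ be the unnormalized closed-loop state from $\rho_0$. Let $X_t$ solve (2), with the same control, from an arbitrary $x\in\mathcal S_R$. Set
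$$S_t=\sqrt{\operatorname{Tr}\varrho_t\operatorname{Tr}X_t},\qquad\theta_t(\rho_0,x)=\mathbb ES_t.$$
Itô's formula gives
$$\theta_t=1-\frac12\,\mathbb E\int_0^tS_r\Big(a_{u_r}(x_r)+\eta\big(\operatorname{Tr}(C\rho(r))-\operatorname{Tr}(C_Rx_r)\big)^2\Big)dr.$$
If $\theta_{T_0}(\rho_0,x)=1$, then $u_r=f(x_r)$ and $a_{u_r}(x_r)=0$ on $[0,T_0]$ almost surely. This would give $P_{T_0}^f1(x)=1$, which is false.

By continuity and compactness, $\theta_{T_0}\le\theta<1$ on $\mathcal S(\mathcal H)\times\mathcal S_R$. The Markov property of $(\rho,x)$ yields $\theta_t\le\theta^{\lfloor t/T_0\rfloor}$. When $x$ is the normalized $R$-block of $\rho_0$, we have
$$\mathbb E_{\mathbb P}\sqrt{\operatorname{Tr}\rho_R(t)}=\sqrt{\operatorname{Tr}\rho_R(0)}\;\theta_t(\rho_0,x).\qquad\square$$

The function $\phi$ is thus designed from $m$, the spectrum of $C_R$ and one random point of $\Gamma$. With probability one, it works whenever any locally Lipschitz memoryless feedback does.

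## 4 Optimal convergence rate under imperfect detection

In this section $C=C^*$, and $E$ ranges over the eigenspaces of $C_R$. With $\min\emptyset=\infty$, define
$$\beta_E(\gamma)=\min\{\lambda:\ \mathcal R_\gamma(x)=-\lambda x\text{ for some }x\in\mathcal S(E)\},\qquad c_{\rm nf}=\min_E\,\sup_{\gamma\in\Gamma}\beta_E(\gamma).$$

**Theorem 4.1.** *Assume A1.1 and $C=C^*$. If $0<\eta<1$, then*
$$c_{\rm sm}=\min\{c_{\rm opt},c_{\rm nf}\}.$$
*The inequality "$\le$" also holds for $\eta=1$.*

In particular, let $0<\eta<1$ and suppose that one convex combination has no noise-free eigenstate. Then smooth memoryless feedback comes arbitrarily close to the optimal rate, however large the eigenspaces of the probe are.

We first give another description of $\beta_E$. Let $\Pi_E$ be the projection onto $E$, and set
$$\mathcal K_E(\gamma)=\bigcap_{t\ge0}\ker e^{t\mathcal R_\gamma^*}(\mathbf I-\Pi_E)=\bigcap_{0\le j<n^2}\ker\,(\mathcal R_\gamma^*)^j(\mathbf I-\Pi_E).\tag{7}$$
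A state $x$ is supported on $\mathcal K_E(\gamma)$ exactly when $e^{t\mathcal R_\gamma}x$ is supported on $E$ for all $t\ge0$. Hence the Hermitian matrices on $\mathcal K_E(\gamma)$ form an $\mathcal R_\gamma$-invariant space $\mathcal N_E(\gamma)$, which contains every eigenstate in $\mathcal S(E)$. By the Perron–Frobenius theorem, $\beta_E(\gamma)$ is the decay rate of $\mathcal R_\gamma$ on $\mathcal N_E(\gamma)$. It is infinite exactly when this space is zero.

**Lemma 4.2.** *For every $\eta$, $c_{\rm sm}\le c_{\rm nf}$.*

*Proof.* Fix $E$ with $\sup\beta_E<\infty$. Since $\beta_E$ may be discontinuous, Lemma 2.5 does not apply to it directly.

By (7), $\mathcal N_E(\gamma)$ is the kernel of a real matrix that is polynomial in affine coordinates on $\Gamma$. A basis of this kernel over the field $\mathbb R(\gamma)$ of rational functions specializes to a basis of $\mathcal N_E(\gamma)$ on a dense set $\Gamma'\subset\Gamma$. The kernel over $\mathbb R(\gamma)$ is therefore nonzero and $\mathcal R_\gamma$-invariant.

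The characteristic polynomial $q_\gamma(s)$ of the restriction is a monic factor of $\det(s-\mathcal R_\gamma)$ in $\mathbb R(\gamma)[s]$. By Gauss's lemma, its coefficients are polynomials in $\gamma$. Hence
$$\lambda(\gamma)=\min\{-\operatorname{Re}s:q_\gamma(s)=0\}$$
is continuous on $\Gamma$, and it equals $\beta_E$ on $\Gamma'$. An eigenstate in $\mathcal S(E)$ with eigenvalue $-\lambda(\gamma)$ exists for $\gamma\in\Gamma'$, and by compactness for all $\gamma\in\Gamma$. Lemma 2.5 now gives $c_{\rm sm}\le\max\lambda\le\sup\beta_E$. $\square$

The next lemma says that a trajectory never enters the noise-free set from outside. It is the only place where $\eta<1$ is used.

**Lemma 4.3.** *Let $\eta<1$. For every control, almost surely, if $x_t\in\mathcal S(E)$ for some $t$, then $x_s\in\mathcal S(E)$ for all $s\le t$.*

*Proof.* Let $U$ solve $dU=G_{u_t}U\,dt+\sqrt\eta\,C_RU\,dY$ with $U_0=\mathbf I$. It is continuous and invertible. By (2), (3) and Itô's formula, $N=U^{-1}X(U^{-1})^*$ is absolutely continuous, and
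$$\dot N\ge(1-\eta)\,\hat CN\hat C^*\ge0,\qquad\hat C=U^{-1}C_RU.\tag{8}$$
The range of $N$ is thus nondecreasing. Split $[s,t]$ into finitely many intervals $[r_0,r_1]$, on the interior of each of which the range is a fixed subspace $\mathcal K$. Monotonicity and continuity give $\operatorname{ran}N_{r_0}\subset\mathcal K=\operatorname{ran}N_{r_1}$.

Compressing (8) to $\mathcal K^\perp$ shows that $\hat C_r\mathcal K\subset\mathcal K$ for almost every $r$ in the interval, hence for all. So $U_r\mathcal K$ is a continuous family of $C_R$-invariant subspaces. Its orthogonal projection $\Pi_r$ commutes with $\Pi_E$. The integer $\dim(U_r\mathcal K\cap E)=\operatorname{Tr}(\Pi_r\Pi_E)$ is therefore constant.

If $\operatorname{ran}X_{r_1}=U_{r_1}\mathcal K$ lies in $E$, it follows that $\operatorname{ran}X_{r_0}\subset U_{r_0}\mathcal K\subset E$. Going backwards through the intervals proves the claim. $\square$

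Minima of several smooth functions are a standard tool for switched systems [11]. The next lemma removes their corners, provided that the associated feedbacks agree near $Z$.

**Lemma 4.4.** *Let $\eta>0$ and $c>0$. Let $v_1,\dots,v_r$ be smooth and positive, and let $f_1,\dots,f_r$ be smooth feedbacks that coincide on an open set $\mathcal U\supset Z$. Suppose that*
$$(\mathscr A_{f_j}+c)v_j<0\quad\text{on }\{v_j=\min\nolimits_iv_i\},\qquad j=1,\dots,r.\tag{9}$$
*Then $c_{\rm sm}\ge c$.*

*Proof.* By compactness, (9) survives $C^2$-small perturbations of the $v_j$. By Lemma A.1 we may therefore assume that, for $i\ne j$, the functions $\xi^l(v_i-v_j)$, $1\le l\le n^2$, have no common zero outside $Z$. Choose $\kappa>0$ such that the left side of (9) is below $-3\kappa$ on the indicated sets.

For $\nu\ge1$, put
$$w_\nu=-\nu^{-1}\log\sum_je^{-\nu v_j},\qquad\pi_j=e^{-\nu(v_j-w_\nu)}.$$
The weights $\pi_j$ sum to one, and
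$$Dw_\nu=\sum_j\pi_jDv_j,\qquad D^2w_\nu\le\sum_j\pi_jD^2v_j,\qquad\Big|w_\nu-\sum_j\pi_jv_j\Big|\le\frac{\log r}{\nu}.$$
Hence, with $M$ independent of $\nu$, $\gamma$ and $x$,
$$(\mathscr A_\gamma+c)w_\nu\le\sum_j\pi_j(\mathscr A_\gamma+c)v_j+O(1/\nu)\le M.\tag{10}$$

Let $\Sigma$ be the compact set of points outside $\mathcal U$ at which two of the $v_j$ are equal. By (5), $\mathscr A_\gamma+c$ equals $\frac\eta2\xi^2$ plus bounded terms of order at most one. Apply Lemma A.2 to each $h=v_i-v_j$ on $\{h=0\}\setminus\mathcal U$, and add the results. This gives a smooth $\psi$ with $|\psi|<\frac12\min_{j}v_j$ such that, for all $\gamma$,
$$(\mathscr A_\gamma+c)\psi\le\kappa\ \text{ on }\mathcal S_R,\qquad(\mathscr A_\gamma+c)\psi<-M\ \text{ on an open set }\mathcal U'\supset\Sigma.$$

Set $v=w_\nu+\psi$, which is positive for large $\nu$. On $\mathcal U'$, (10) gives $(\mathscr A_\gamma+c)v<0$.

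At a point $x\notin\mathcal U'$, either the minimizing index is unique or $x\in\mathcal U$. In both cases the minimizing indices share a control $\gamma=f_j(x)$. Near $x$ they satisfy $(\mathscr A_\gamma+c)v_j<-3\kappa$, while the other weights tend to zero uniformly as $\nu\to\infty$. By (10) and compactness, $\min_\gamma(\mathscr A_\gamma+c)w_\nu\le-2\kappa$ outside $\mathcal U'$ for large $\nu$. Since $\mathscr A_\gamma$ is affine in $\gamma$, the function $v$ certifies $c$. $\square$

*Proof of Theorem 4.1.* Lemmas 2.2 and 4.2 give the upper bound. For the lower bound, let
$$0<c<c_1<c_2<\min\{c_{\rm opt},c_{\rm nf}\},$$
and for each $E$ choose $\gamma^E$ with $\beta_E(\gamma^E)>c_2$. We show that imposing $\gamma^E$ near $\mathcal S(E)$ is compatible with the rate $c_2$, and then apply Lemma 4.4.

*Step 1: controls that use $\gamma^E$ on $\mathcal S(E)$.* Since $c_2<c_{\rm opt}$, there are an integer $T\geq1$ and a control $\bar u$ with $\mathbb E\operatorname{Tr}X_T<e^{-c_2T}$ for $X_0=\mathbf I$. By linearity and positivity of (2), the same holds for every $X_0\in\mathcal S_R$.

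We claim that each initial state $x$ admits an integer $T_x\geq 1$, a control $u^x$ and compact sets $J_E\subset[0,T_x]$ such that:

- $\mathbb E\operatorname{Tr}X_{T_x}<e^{-c_2T_x}$;
- $u^x_t=\gamma^E$ for $t\in[0,T_x]\setminus J_E$;
- almost surely, $x_t\notin\mathcal S(E)$ for all $t\in J_E$.

For each $E$ with $x\notin\mathcal S(E)$, Lemma 4.3 allows the choice $J_E=[0,T_x]$. If $x\notin Z$, we can therefore take $u^x=\bar u$ and $T_x=T$. If $x\in\mathcal S(E)$, there are two cases.

If $x$ is supported on $\mathcal K_E(\gamma^E)$, take $u^x\equiv\gamma^E$, $J_E=\emptyset$ and $T_x$ large. The first property holds because $\beta_E(\gamma^E)>c_2$.

Otherwise, take $T_x=T$ and $J_E=[t_0,T]$, and let $u^x$ equal $\gamma^E$ on $[0,t_0)$ and $\bar u$ afterwards. The first property holds for small $t_0>0$ by continuity in the control. If $x_t\in\mathcal S(E)$ for some $t\ge t_0$, then by Lemma 4.3 the path lies in $\mathcal S(E)$ throughout $[0,t_0]$. There $\xi=0$, so the path is the normalization of $e^{s\mathcal R_{\gamma^E}}x$. By analyticity this curve is supported on $E$ for all $s\geq0$, contrary to the case assumption. This proves the claim.

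*Step 2: imposing $\gamma^E$ near $\mathcal S(E)$.* For small $\delta>0$, choose smooth $\chi_E:\mathcal S_R\to[0,1]$ with disjoint supports, equal to one near $\mathcal S(E)$ and to zero at distance at least $\delta$ from it. Put
$$f^\gamma(x)=\gamma+\sum_E\chi_E(x)(\gamma^E-\gamma).$$
All the $f^\gamma$ coincide near $Z$. The *modified equation* is (2) with $u_t$ replaced by $f^{u_t}(x_t)$.

Use the process $u^x$ in (2) from another initial state $y$, and call the normalized solution $y_t$. Consider the event
$$\operatorname{dist}(y_t,\mathcal S(E))>\delta\quad\text{for all }E\text{ and all }t\in J_E.$$
By Step 1, compactness of the $J_E$ and continuous dependence on the initial state, its probability tends to one as $(y,\delta)\to(x,0)$. On this event $f^{u^x_t}(y_t)=u^x_t$ throughout $[0,T_x]$, so the modified and unmodified solutions coincide by local uniqueness.

The second moment of $\operatorname{Tr}X_{T_x}$ is bounded uniformly over controls and initial states. Hence, for all $y$ near $x$ and all small $\delta$, the modified solution satisfies $\mathbb E\operatorname{Tr}X_{T_x}<e^{-c_2T_x}$. By compactness of $\mathcal S_R$, we can fix one $\delta$ for which every initial state has a control and an integer horizon with this property.

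*Step 3: dynamic programming.* For $h=2^{-l}$, define a monotone operator on continuous functions by
$$\mathsf B_hv=e^{c_2h}\min_{\gamma\in\Gamma}P_h^{f^\gamma}v.$$
Adapted $\Gamma$-valued step processes on dyadic grids are $L^2$-dense among controls, and the modified equation depends continuously on the control. So the controls of Step 2 may be taken to be such step processes. Backward induction along the grid shows that each $x$ has $\mathsf B_h^j1(x)<1$ for some $h$ and some $j\ge1$.

Since $\mathsf B_{h/2}^2\le\mathsf B_h$, compactness provides a single $h$ and an integer $q$ such that $\min_{1\le j\le q}\mathsf B_h^j1<1$ everywhere. The continuous positive function $\bar v=\min_{0\le j<q}\mathsf B_h^j1$ then satisfies $\mathsf B_h\bar v\le\bar v$. Thus
$$e^{c_1h}\min_\gamma P_h^{f^\gamma}\bar v<\bar v.\tag{11}$$
This strict inequality survives uniform approximation, so we may take $\bar v$ smooth.

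*Step 4: a finite family of smooth functions.* Put $v_{\gamma,s}=e^{c_1s}P_s^{f^\gamma}\bar v$ for $(\gamma,s)\in\Gamma\times[0,h]$. If $(\gamma,s)$ minimizes $v_{\gamma,s}(x)$, then $s>0$ by (11). Therefore
$$(\mathscr A_{f^\gamma}+c_1)v_{\gamma,s}(x)=\partial_sv_{\gamma,s}(x)\le0.$$
Both $v_{\gamma,s}(x)$ and its $s$-derivative are jointly continuous. Since $c<c_1$, there is $\varepsilon>0$ such that $(\mathscr A_{f^\gamma}+c)v_{\gamma,s}(x)<0$ whenever $v_{\gamma,s}(x)$ is within $\varepsilon$ of the minimum at $x$.

Choose finitely many pairs $(\gamma,s)$ whose minimum is everywhere within $\varepsilon$ of the minimum of the whole family. They satisfy (9), so Lemma 4.4 gives $c_{\rm sm}\ge c$. $\square$

## 5 Examples

We use the following observation repeatedly. If a state $x$ is an eigenvector of $\mathcal R_\gamma$, its support is invariant under $G_\gamma$, and under $L_{k,R}$ whenever $\gamma_k>0$. To see this, let $Q$ project onto $\ker x$, and use first $Q\mathcal R_\gamma(x)Q=0$ and then $Q\mathcal R_\gamma(x)=0$ in (3).

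### 5.1 A $\Lambda$-system with a moving dark state

Let $\mathcal H_S=\operatorname{span}\{|0\rangle\}$ and $\mathcal H_R=\operatorname{span}\{|1\rangle,|2\rangle,|e\rangle\}$. Take $H_0=0$ and
$$H_k=|e\rangle\langle k|+|k\rangle\langle e|,\qquad L_k=|0\rangle\langle e|,\qquad C=|e\rangle\langle e|,\qquad k=1,2.$$
A common invariant subspace of $\mathcal H_R$ is orthogonal to $|e\rangle$ and invariant under $H_1$ and $H_2$, so it is zero. Thus B1 holds and switching stabilizes the target. This is the familiar destabilization of dark states by modulation [4].

Each convex combination, however, has the stationary noise-free state $d_\gamma\propto\gamma_2|1\rangle-\gamma_1|2\rangle$. So B2 fails, $c_{\rm sm}=0<c_{\rm opt}$, and no locally Lipschitz memoryless feedback is stabilizing.

Now tensor the system with a qubit. Take $H_0=\mathbf I\otimes\sigma_x$, $C=\mathbf I\otimes\sigma_z$ and the target $|0\rangle\otimes\mathbb C^2$. B1 holds by the same argument. The state $|d_\gamma\rangle\langle d_\gamma|\otimes\mathbf I/2$ is stationary, so $c_{\rm lin}=0$.

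In $G_\gamma$, the term $H_0$ maps each eigenspace of $C_R$ injectively into the other, and the remaining terms preserve the eigenspaces. Hence there are no noise-free eigenstates, B2 holds and $c_{\rm nf}=\infty$. Although A1.2 fails, the scalar law gives GES for $0<\eta\le1$, and $c_{\rm sm}=c_{\rm opt}>0$ for $0<\eta<1$.

### 5.2 GHZ stabilization

The three-qubit example of [14] has target $|000\rangle+|111\rangle$ and probe $C=\sigma_z\otimes\mathbf I\otimes\sigma_z$. Its two generators share the Hamiltonian $H=\sigma_x\otimes\mathbf I\otimes\mathbf I-\mathbf I\otimes\sigma_x\otimes\sigma_x$, and
$$L_1=(|00\rangle\langle01|+|11\rangle\langle10|)\otimes\mathbf I,\qquad L_2=\mathbf I\otimes(|00\rangle\langle01|+i|11\rangle\langle10|).$$
The eigenspaces $E_+$ and $E_-$ of $C_R$ have dimensions 3 and 4.

Let $\gamma_1,\gamma_2>0$. Since $H$ anticommutes with $C$ and the $L_k^*L_k$ commute with it, the support of a noise-free eigenstate lies in $\ker H$. This leaves the vector $\psi_0=|010\rangle+|101\rangle$ in $E_+$, and the span of $\psi_1=|001\rangle+|110\rangle$ and $\psi_2=|011\rangle+|100\rangle$ in $E_-$.

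The operator $L_{2,R}$ sends each of $\psi_0$ and $\psi_1$ to a nonzero vector in the opposite eigenspace, and it annihilates $\psi_2$. Only the line through $\psi_2$ remains, and it is excluded because $L_{1,R}\psi_2=\psi_1$. Hence $c_{\rm nf}=\infty$. For $0<\eta<1$, smooth Lyapunov functions certify every rate below the optimal rate of this system.

### 5.3 Failure of the rate formula under perfect detection

Let $\mathcal H=\operatorname{span}\{|0\rangle,|+\rangle,|-\rangle\}\otimes\mathbb C^2$, where the three vectors are orthonormal, with target $|0\rangle\otimes\mathbb C^2$. Take $H_0=0$ and two modes:
$$H_\pm=\pm\tfrac12\mathbf I\otimes\sigma_y,\qquad L_\pm=\sqrt\epsilon\,|0\rangle\langle\pm|\otimes\mathbf I,\qquad C=(|+\rangle\langle+|-|-\rangle\langle-|)\otimes|{\downarrow}\rangle\langle{\downarrow}|.$$
Write $w=\gamma_+-\gamma_-$. Equation (2) preserves the sectors $|\pm\rangle\otimes\mathbb C^2$, which lose population at the rates $\epsilon(1\pm w)/2$. For $w\ne0$, the Hamiltonian maps each eigenspace of $C_R$ injectively into its orthogonal complement. The other terms of $G_\gamma$ preserve the eigenspaces, so $c_{\rm nf}=\infty$.

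**Proposition 5.1.** *For each $\eta\in(0,1]$, $c_{\rm opt}\ge\frac34\epsilon$ for all sufficiently small $\epsilon>0$. For $\eta=1$, $c_{\rm sm}\le\frac58\epsilon$.*

*Proof.* For the first claim, use periods of length $1/\epsilon$. In each period, apply the mode $+$ for a time $\tau$. Then apply the mode given by the sign of the increment of $Y$ over that time.

In a sector $b\in\{+,-\}$ the loss is a scalar factor. So the expected trace is multiplied over one period by at most $p_\tau+e^{-(1-\epsilon\tau)}$, where $p_\tau$ is the largest probability of a wrong sign for the lossless monitored qubit.

For that qubit, put $z=\langle\sigma_z\rangle$ and $r=\langle\sigma_x\rangle$. Then
$$bY_\tau=\sqrt\eta\int_0^\tau(1-z)\,dt+bW_\tau.$$
The bounded process $r-z/2$ has drift $z$ and a bounded diffusion coefficient. Hence $\int_0^\tau z\,dt=O(\sqrt\tau)$ in $L^2$, uniformly in the initial state, and $p_\tau=O(1/\tau)$. Choosing $\tau$ large and then $\epsilon$ small makes the factor less than $e^{-3/4}$. The identity on $\mathcal H_R$ is a sum of matrices supported on the sectors, so the claim follows.

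Now let $\eta=1$, and let $f$ be any smooth feedback, with corresponding $w(x)$. Consider the segment of mixtures of $|+,\uparrow\rangle$ and $|-,\uparrow\rangle$. If $w$ vanishes at a point $x$ of this segment, then $P_t^f1(x)=e^{-\epsilon t/2}$.

Otherwise $w$ has constant sign on the segment. Suppose it is positive; the other case is symmetric. Start from $x=|-,\uparrow\rangle\langle-,\uparrow|$. The normalized state remains pure, of the form
$$|-\rangle\otimes\big(\cos\tfrac\vartheta2|{\uparrow}\rangle+\sin\tfrac\vartheta2|{\downarrow}\rangle\big).$$
The killed diffusion of Section 2.2 becomes
$$d\vartheta=\big(w-\tfrac14\sin2\vartheta\big)dt-\sin\vartheta\,dW,\qquad\vartheta_0=0,$$
on $\mathbb R$, with killing rate $\epsilon(1-w)/2$. At $\vartheta=0$ the noise vanishes and the drift is positive, so $\vartheta_t\ge0$ for all $t$. The expectation of $\int_0^tw\,ds$ is therefore at least $-t/4$, and Jensen's inequality gives $P_t^f1(x)\ge e^{-5\epsilon t/8}$. Lemma 2.2 completes the proof. $\square$

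By Theorem 4.1, for small $\epsilon$ this system has a strictly larger $c_{\rm sm}$ at $\eta=\frac12$ than at $\eta=1$. With perfect detection the state is confined to a circle, on which the noise-free point can be crossed in only one direction. With imperfect detection it can pass around that point.

## 6 Conclusion

When all generators preserve the target, measurement back-action changes what smooth Lyapunov functions can certify. For the average state they do no better than linear ones. For the filtered state of a stabilizable system, the only obstruction to their existence is a noise-free equilibrium that no convex combination removes. For a Hermitian probe and $0<\eta<1$, the noise-free eigenstates also account exactly for the gap between the smooth rate and the optimal rate.

Several questions remain open. We have not computed $c_{\rm sm}$ for $\eta=1$ or for non-Hermitian probes. The proof of Theorem 4.1 uses compactness and gives no bound on the derivatives of a nearly optimal feedback. Finally, the rate formula concerns feedbacks of the normalized $R$-block, and feedbacks that use the rest of the state might exceed $c_{\rm nf}$ when it is positive.

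## Appendix A: Instrumental results

**Lemma A.1.** *Let $h$ be smooth on $\mathbb A$, and let $\mathcal P$ be the space of polynomials of degree at most $n^2$ on $\mathbb A$. For almost every $g\in\mathcal P$, the functions $\xi^l(h+g)$, $1\le l\le n^2$, have no common zero in $\{\xi\ne0\}$.*

*Proof.* This is a standard transversality count. At a point $x$ with $\xi(x)\ne0$, choose an affine function $\ell$ with $\ell(x)=0$ and $\xi\ell(x)=1$. Then $\xi^l(\ell^j)(x)$ vanishes for $l<j$ and equals $j!$ for $l=j$. Hence
$$(x,g)\mapsto\big(\xi^l(h+g)(x)\big)_{1\le l\le n^2}$$
is a submersion on $\{\xi\ne0\}\times\mathcal P$. Since $\dim\mathbb A=n^2-1$, its zero set is a manifold of dimension $\dim\mathcal P-1$, or is empty. The projection of this set to $\mathcal P$ has measure zero. $\square$

**Lemma A.2.** *Let $h$ be smooth, and let $\Sigma\subset\mathcal S_R\cap\{h=0\}$ be a compact set on which the functions $\xi^lh$, $1\le l\le n^2$, have no common zero. For all $M,\varepsilon>0$ there is a smooth $\psi$ such that*
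$$|\psi|+|D\psi|\le\varepsilon\ \text{ and }\ \xi^2\psi\le\varepsilon\ \text{ on }\mathcal S_R,\qquad\xi^2\psi<-M\ \text{ on }\Sigma.$$

*Proof.* Write $h_l=\xi^lh$ and $\Sigma_l=\Sigma\cap\{h_0=\dots=h_l=0\}$. We prove the conclusion for $\Sigma_l$ by downward induction. It is trivial for $\Sigma_{n^2}=\emptyset$, and $\Sigma_0=\Sigma$.

Let $\psi_1$ satisfy the conclusion for $\Sigma_{l+1}$, with constants $M+\varepsilon$ and $\varepsilon/2$. The function $h_{l+1}$ does not vanish on the compact set
$$\Sigma'=\Sigma_l\cap\{\xi^2\psi_1\ge-M-\varepsilon\}.$$
Choose $A>0$ with $Ah_{l+1}^2>M+\varepsilon$ on $\Sigma'$, and put $\psi_2=-A\delta\sqrt{\delta^2+h_l^2}$. Then $|\psi_2|+|D\psi_2|=O(\delta)$ on $\mathcal S_R$, and
$$\xi^2\psi_2=-\frac{A\delta^3h_{l+1}^2}{(\delta^2+h_l^2)^{3/2}}-\frac{A\delta\,h_lh_{l+2}}{(\delta^2+h_l^2)^{1/2}}.$$
This is at most $O(\delta)$ on $\mathcal S_R$, and it equals $-Ah_{l+1}^2$ on $\Sigma_l$. For small $\delta>0$, the function $\psi_1+\psi_2$ satisfies the conclusion for $\Sigma_l$. $\square$
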